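# A SHORT PROOF OF UNDECIDABILITY FOR GRAMMARS INFERRED FROM ONE DERIVATION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A sample derivation need not determine the grammar that produced it. For instance, the step $SS\Rightarrow S\#S$ can be explained by the production $S\to S\#$ and equally well by $S\to \#S$. One would like to know whether different explanations of the same sample lead to the same language.

Horváth, Kinber, Salomaa and Yu [3] proved this question undecidable for context-free grammars under successively tighter restrictions. In their strongest result [3, Theorem 4], the sample is one derivation from the start symbol to a terminal word. Only one of its steps admits more than one context-free explanation, and that step does not increase the number of nonterminals. Their proof starts from two linear grammars, joins them by means of four new nonterminals, and computes the languages of both inferred grammars. We know of no later proof.

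This note gives a simpler proof of the same theorem. We start from one linear grammar and add one nonterminal $S$. The ambiguous step is the example above. One explanation of it makes the grammar generate all words, for a trivial reason. The other does so exactly when the given linear grammar generates all nonempty words over its own alphabet. No formula for the second language is needed, since it suffices to look at the first step in a derivation of one word.

Three ideas are taken from [3]: inserting a terminal between two adjacent nonterminals, working with linear grammars, and spending one copy of the start symbol on each production to be exhibited. Reduction from universality by means of blocks separated by a marker is also a familiar device; see [4, Section 5] for a recent use on a different problem.

Section 2 fixes the terminology. Section 3 constructs the two grammars and Section 4 the derivation, which completes the proof. Section 5 recovers the two supplements of [3, Section 6], on two-letter alphabets and recursive enumerability. It also proves the classical fact from which we reduce, so that the only undecidability result assumed is Post's.

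**2. Definitions.** Standard notions of language theory are used as in [6], and $\lambda$ is the empty word. A context-free grammar is *linear* if each right side contains at most one nonterminal. It is *reduced* if each production is used in some derivation of a terminal word from the start symbol. The following notions come from [3].

A *derivation* is a sequence of words $\alpha_1\Rightarrow\dots\Rightarrow\alpha_k$, $k\ge 2$, each of which, except possibly the last, contains a nonterminal. It is *proper* if $\alpha_1$ is the start symbol and $\alpha_k$ is a terminal word. A context-free production $C\to\gamma$ is *inferred* from a step $\alpha\Rightarrow\beta$ if
$$\alpha=xCy,\qquad \beta=x\gamma y$$
for some words $x,y$. Note that the choice of the occurrence of $C$ in $\alpha$ determines $\gamma$. A context-free grammar is *inferred* from a finite set $\mathcal D$ of derivations if its production set arises by choosing one inferred production for each step in $\mathcal D$.

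A step is *ambiguous* if at least two context-free productions can be inferred from it. The *order* of $\mathcal D$ is the number of its ambiguous steps. A step $\alpha\Rightarrow\beta$ is *nonterminal-nonincreasing* if $\beta$ has no more occurrences of nonterminals than $\alpha$.

Productions with longer left sides are also considered in [3]. They are not counted here, nor can they be in Theorems 3 and 4 of [3]: otherwise every context-free step $\alpha\Rightarrow\beta$ with $|\alpha|>1$ would be ambiguous, because of the production $\alpha\to\beta$.

**3. The basic reduction.** Let $G$ be a reduced linear grammar with nonempty language and with no production of the form $C\to C$. Let $A$ be its start symbol and $\Sigma=\{a_1,\dots,a_m\}$ its terminal alphabet. It is a classical fact, proved again in Section 5, that the condition
$$\Sigma^+\subseteq L(G)\tag{1}$$
is undecidable for such grammars.

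Take a new terminal $\#$ and a new start symbol $S$, and put $\Gamma=\Sigma\cup\{\#\}$. The grammars $G_1$ and $G_2$ both have all productions of $G$ together with
$$S\to SS\#A,\qquad S\to a_jS\quad(1\le j\le m),\qquad S\to\lambda.\tag{2}$$
Each has one more production:
$$S\to S\#\quad\text{in }G_1,\qquad\qquad S\to\#S\quad\text{in }G_2.$$
Since $G_2$ has $S\to\lambda$ and $S\to cS$ for every $c\in\Gamma$, we have $L(G_2)=\Gamma^*$. We claim that
$$L(G_1)=\Gamma^*\quad\text{if and only if}\quad \Sigma^+\subseteq L(G).\tag{3}$$

Suppose that $\Sigma^+\subseteq L(G)$. Then $S\Rightarrow^*S\#w$ in $G_1$ for every $w\in\Sigma^*$: use $S\to S\#$ if $w=\lambda$, and $S\Rightarrow SS\#A\Rightarrow S\#A\Rightarrow^*S\#w$ otherwise. Also $S\Rightarrow^*w$ for every $w\in\Sigma^*$. Hence every word $u_0\#u_1\cdots\#u_k$ with $k\geq 0$ and $u_i\in\Sigma^*$ is generated, block by block from the right. Thus $L(G_1)=\Gamma^*$.

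Conversely, let $w\in\Sigma^+$ and suppose that $G_1$ generates $\#w$. This word begins with $\#$ and does not end with $\#$, so the first step in deriving it must be $S\Rightarrow SS\#A$. The marker so introduced is the only one in $\#w$. Therefore $A\Rightarrow^*w$, that is, $w\in L(G)$. This proves (3).

Now let $\mathcal D$ consist of the productions common to $G_1$ and $G_2$, written as one-step derivations, and of $SS\Rightarrow S\#S$. Both grammars are inferred from $\mathcal D$. Only the last derivation is ambiguous, and for this $\mathcal D$ that remains so even if productions with longer left sides are counted. By (3) we obtain a first result.

**Theorem 1** ([3]). *It is undecidable whether two given context-free grammars, inferred from a given set $\mathcal D$ of order one, are equivalent.*

**4. Undecidability for a single derivation.** The same two grammars can be inferred from one proper derivation.

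Let $p_1,\dots,p_n$ be the productions of $G$. For each $i$, find a derivation $A\Rightarrow^*w_i$ in $G$, with $w_i\in\Sigma^*$, that uses $p_i$. A search succeeds because $G$ is reduced. Put $z_0=\lambda$ and $z_i=\#w_iz_{i-1}$. The derivation $D$ starts from $S=Sz_0$ and runs through the rounds
$$Sz_{i-1}\Rightarrow SS\#Az_{i-1}\Rightarrow^*SSz_i\Rightarrow Sz_i,\qquad i=1,\dots,n,\tag{4}$$
whose middle parts follow the chosen derivations $A\Rightarrow^*w_i$. In the last round, the final step is replaced by
$$SSz_n\Rightarrow S\#Sz_n\Rightarrow\#Sz_n\Rightarrow\#a_1Sz_n\Rightarrow\dots\Rightarrow\#a_1\cdots a_mSz_n\Rightarrow\#a_1\cdots a_mz_n.\tag{5}$$
Thus $D$ is proper, and it uses all productions of $G$ and all productions (2).

The first step of (5) has two nonterminals on each side. Its first $S$ yields the production $S\to S\#$, and its second yields $S\to\#S$. Every other step of $D$ is unambiguous, for one of the following reasons.

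(i) Its left side contains only one occurrence of a nonterminal.

(ii) It shortens the word, and $S$ is the only nonterminal present. Then only $S\to\lambda$ can be inferred.

(iii) It lies in the middle part of a round. As $G$ is linear, it has the form
$$SS\#uCv\Rightarrow SS\#u\gamma v,$$
where $C\to\gamma$ is a production of $G$, $u\in\Sigma^*$ and $v\in\Gamma^*$. Rewriting an $S$ instead of $C$ would preserve the suffix $\#uCv$, so $\#uC$ would be a suffix of $SS\#u\gamma$. Comparing what follows the last $\#$ in these two words gives $\gamma=C$, which was excluded.

Hence $D$ has order one, and the context-free grammars inferred from it are exactly $G_1$ and $G_2$. By (3) they are equivalent if and only if (1) holds. This proves the main theorem.

**Theorem 2** ([3, Theorem 4]). *It is undecidable whether two given context-free grammars inferred from a given set $\mathcal D$ are equivalent, even if $\mathcal D$ consists of one proper derivation, has order one, and its ambiguous step is nonterminal-nonincreasing.*

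**5. Two letters and recursive enumerability.** We first prove the fact used in Section 3. Undecidability of universality for context-free grammars goes back to [1]; see [2] for an account that covers linear grammars. The argument below is a version of the standard one.

An instance of the Post correspondence problem is a pair of morphisms $g,h\colon I^*\to\Delta^*$, where $I$ and $\Delta$ are disjoint nonempty alphabets. A solution is a word $x\in I^+$ with $g(x)=h(x)$. Solvability is undecidable [5]. Since the solvable instances are recursively enumerable, the unsolvable ones are not.

Put $\Sigma=I\cup\Delta$ and
$$K_g=\{i_k\cdots i_1\,g(i_1\cdots i_k)\mid k\ge0,\ i_1,\dots,i_k\in I\},\qquad R_g=\Sigma^+\setminus\bigcup_{i\in I}i\,\Sigma^*g(i).$$
A word lies outside $K_g$ exactly if it belongs to the regular language $R_g$ or has the form $i\,y\,g(i)$ with $i\in I$ and $y\notin K_g$. So $\Sigma^*\setminus K_g$ is generated by the linear productions $C\to i\,C\,g(i)$ and $C\to R$, together with a right-linear grammar for $R_g$ with start symbol $R$. The same holds for $h$.

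Taking the union, we obtain a linear grammar $G$ for $\Sigma^*\setminus(K_g\cap K_h)$. This language is nonempty, as it contains $\Delta$. After deleting useless productions and those whose two sides coincide, $G$ is as required in Section 3. The nonempty words of $K_g\cap K_h$ correspond to the solutions of the instance. Hence (1) holds, and $G_1$ and $G_2$ are equivalent, if and only if the instance is unsolvable.

To reach two terminal letters, we use the same coding as [3]. Let the morphism $\varphi$ send the $i$th letter of $\Gamma$ to $ab^ia$ and fix every nonterminal. No image of a letter is a prefix or a suffix of the image of another. Therefore $\varphi$ is injective, and $\varphi(\beta)=\varphi(x)\,\delta\,\varphi(y)$ holds only if $\beta=x\gamma y$ and $\delta=\varphi(\gamma)$ for some $\gamma$. So the productions inferred from a step of $\varphi(D)$ are exactly the images of those inferred from the corresponding step of $D$. It follows that $\varphi(D)$ satisfies the restrictions of Theorem 2, and that its two grammars generate $\varphi(L(G_1))$ and $\varphi(L(G_2))$. These languages coincide exactly when the Post instance is unsolvable, which gives the last result.

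**Theorem 3** ([3, Section 6]). *Under all the restrictions of Theorem 2, and with a terminal alphabet of two letters, the set of instances in which the two inferred grammars are equivalent is not recursively enumerable.*
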